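\documentclass[aos]{imsart}

\RequirePackage{amsthm,amsmath,amsfonts,amssymb}
\RequirePackage[numbers,sort&compress]{natbib}

\startlocaldefs
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\KL}{KL}
\endlocaldefs

\begin{document}

\begin{frontmatter}
\title{The Number of Measurements That Stochastic Root Finding Needs Under Any Prior, and the Price of Having No Regression Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

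\begin{abstract}
We determine how much prior information can accelerate stochastic root finding when no regression model is available. For every prior on $\Rd$, the optimal expected number of measurements until the estimate settles within $\eps$ of the root is an explicit sum over scales. A scale $r\geq\eps$ at which doubling the ball around the root multiplies its prior mass by $e^h$ costs $\sigma^2h/r^2+\min\{1,h\}$ measurements, where $\sigma$ is the noise level. The upper and lower bounds match up to factors, in the number of measurements and in $\eps$, that depend only on the condition number of the function. One prior-information Robbins--Monro sequence attains the bound for all $\eps$ simultaneously.

We then compare with an observer who knows the function up to its location. When the noise exceeds the spread of the prior, the lack of a model costs at most a factor of order $\log(2d)$. This order is attained, however close the condition number is to one. We finally bound the cost of a wrong prior and characterise the minimax complexity for a root in an arbitrary bounded set.
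\end{abstract}
\end{frontmatter}

\section{Introduction}
Robbins and Monro \cite{RM} showed that the root $\theta$ of an unknown function $f$ can be found from noisy measurements $y_i=f(x_i)+\xi_i$ by the iteration
$$
x_{i+1}=x_i-s_iy_i .
$$
The Robbins--Monro (RM) sequence needs no parametric description of $f$. Blum extended it to several dimensions \cite{Blum}, Chung derived its asymptotic distribution \cite{Chung}, and Polyak and Juditsky proved that averaging makes it asymptotically efficient \cite{PJ}. In dimension $d$, with noise level $\sigma$ and slope of order one, an error $\eps$ takes on the order of $d\sigma^2/\eps^2$ measurements.

Lower bounds for such problems go back to Nemirovski and Yudin \cite{NY}. Agarwal et al.\ \cite{ABRW} as well as Raginsky and Rakhlin \cite{RR} derived them from information theory for convex domains. Sparse solutions allow faster rates \cite{ANW}. Duchi and Ruan \cite{DR} as well as Jiang and Pananjady \cite{JP} obtained bounds that adapt to the individual function and noise. These results do not describe the value of a general prior distribution of the root.

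Such a distribution is often available from earlier cases. Wu \cite{Wu} and Joseph \cite{Joseph} sought efficiency for binary data through working models. Probabilistic bisection updates a prior on the line \cite{FHW}, and the cost of noiseless binary search is governed by the entropy of the prior \cite{Dinitz}. Liu, Ma and Goetz \cite{LMG} proposed to use a prior density $P$ \emph{without} a regression model, through
\begin{equation}\label{eq:lmg}
x_{i+1}=\operatorname{argmax}_x\Big(P(x)\cdot\mathcal N\big(x\mid x_i-s_iy_i,\,c_i^2\big)\Big).
\end{equation}
They studied its almost sure (a.s.) convergence and observed in simulations that it is faster in the early steps and under large noise. Their later work updates the prior along the way, treats several dimensions, and recovers the long-run rate of the standard sequence \cite{LMG2}. Two questions remain. How many measurements can a given prior save at best? Is anything lost by having no model?

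If $f(x)=x-\theta$ is known up to $\theta$, the problem reduces to the estimation of a Gaussian mean. Rates in such sampling models are governed by local entropy \cite{LeCam,Birge,Neykov} and by local ratios of prior masses \cite{GGV,Catoni,MVZ}. These estimators use the same data at all scales. That possibility is not available for unknown $f$, because a measurement far from the root need not carry any information about its fine position.

In this paper, we answer both questions. For a prior $\pi$ on $\Rd$, let
\begin{equation}\label{eq:Gamma}
\begin{aligned}
h_\pi(\theta,r)&=\log\frac{\pi(B(\theta,2r))}{\pi(B(\theta,r))},\\
\Gamma_\pi(\theta,\eps)&=\sum_{r=\eps,2\eps,4\eps,\dots}\Big(\frac{\sigma^2}{r^2}\,h_\pi(\theta,r)+\min\{1,h_\pi(\theta,r)\}\Big).
\end{aligned}
\end{equation}
Let $\cT_\pi(\eps)$ be the smallest expected number of measurements after which a model-free procedure stays within $\eps$ of the root. Theorems \ref{thm:upper} and \ref{thm:lower} show that
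\begin{equation}\label{eq:main}
c_\kappa\int\Gamma_\pi(\theta,4\eps)\,\pi(\mathrm d\theta)\;\leq\;\cT_\pi(\eps)\;\leq\;C_\kappa\int\Gamma_\pi(\theta,\eps/C_\kappa)\,\pi(\mathrm d\theta),
\end{equation}
with constants that depend only on the condition number $\kappa>1$ of $f$. There is no assumption on the prior or the dimension, no logarithmic gap, and no additive remainder. The upper bound holds for each root separately. Theorems \ref{thm:price} and \ref{thm:sharp} show that, under large noise, the worst-case price of having no model is of the exact order $\log(2d)$. Hence the model can be given up at a constant cost on the line, but not in high dimension. To our knowledge, neither the characterisation nor the separation was known. The lower bounds use gradients of smooth strongly convex functions, so the results also apply to stochastic optimisation with noisy gradients.

Several ingredients come from earlier work. Our step combines Eq.\ \eqref{eq:lmg} with exponential weights on quadratic surrogate losses \cite{HEK} and with the Cram\'er transform used in maximum entropy on the mean \cite{GG}. The refreshment of the weights is a localised form of the fixed-share update \cite{HW}. We round with geometric medians \cite{Minsker} and measure speed by a last exit time \cite{HF}. The lower bound builds on successive refinement \cite{EC} and on the observation that measurements near the root carry little signal \cite{RR}.

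The paper is organised as follows. Section \ref{s2} defines the sequence. Section \ref{s3} bounds its convergence time, and Section \ref{s4} proves the matching lower bound. Section \ref{s5} determines the price of having no model. Section \ref{s6} treats wrong priors and set-valued prior information. Section \ref{s7} gives examples, and Section \ref{s8} concludes.

\section{Multiscale integration of prior information}\label{s2}
\subsection{Formalism}

\begin{assumption}\label{a1}
The Borel function $f:\Rd\to\Rd$ has a root $\theta$ and satisfies, for all $x$,
$$
\langle f(x),x-\theta\rangle\geq m|x-\theta|^2,\qquad |f(x)|\leq M|x-\theta| .
$$
We put $\kappa=M/m$ and normalise $m=1$. For general $m$, replace $\sigma$ by $\sigma/m$ below.
\end{assumption}

\begin{assumption}\label{a2}
The measurements are $y_i=f(x_i)+\xi_i$. For some $\sigma>0$ and all $v\in\Rd$, the conditional expectation of $e^{\langle v,\xi_i\rangle}$ given $f$ and the past is at most $e^{\sigma^2|v|^2/2}$.
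\end{assumption}

\textbf{Assumptions \ref{a1} and \ref{a2} hold throughout, and the bounds $m$, $M$, $\sigma$ are known.} By \emph{Gaussian noise} we mean independent $\mathcal N(0,\sigma^2I)$ variables $\xi_i$.

\begin{definition}
A \emph{procedure} produces estimates and measurement points $\hat\theta_0,x_1,\hat\theta_1,x_2,\dots$, where $\hat\theta_n$ and $x_{n+1}$ are measurable functions of $y_1,\dots,y_n$ and an independent random seed. Its \emph{settling time} is
$$
\tau_\eps=\inf\{n\geq0:\ |\hat\theta_i-\theta|\leq\eps\text{ for all }i\geq n\}.
$$
For a Borel probability measure $\pi$, let $\cT_\pi(\eps)=\inf\sup\E\tau_\eps$. The infimum is over procedures. The supremum is over random pairs $(\theta,f)$ with $\theta\sim\pi$ and over noise sequences.
\end{definition}

\begin{notation}
Balls $B(z,r)$ are closed and Euclidean. If $\pi(B(z,r))=0$, the conditional law $\pi(\cdot\mid B(z,r))$ means the point mass at $z$. Let $\cR(\eps)=\{\eps,2\eps,4\eps,\dots\}$. We split Eq.\ \eqref{eq:Gamma} as $\Gamma_\pi=S_\pi+D_\pi$, where
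$$
S_\pi(\theta,\eps)=\sum_{r\in\cR(\eps)}\frac{\sigma^2h_\pi(\theta,r)}{r^2},\qquad
D_\pi(\theta,\eps)=\sum_{r\in\cR(\eps)}\min\{1,h_\pi(\theta,r)\}.
$$
Both are infinite if $\pi(B(\theta,\eps))=0$. A bar, as in $\bar\Gamma_\pi(\eps)$, denotes the average over $\theta\sim\pi$. We write $h(r)$ when $\pi$ and $\theta$ are clear. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.
\end{notation}

\begin{notation}
The geometric median $\med(\mu)$ is the minimiser of $z\mapsto\int(|u-z|-|u|)\,\mu(\mathrm du)$ of smallest norm. It lies in every ball of full measure, and
\begin{equation}\label{eq:med}
\mu(B(\theta,r))\geq\tfrac23\quad\Longrightarrow\quad|\med(\mu)-\theta|\leq4r .
\end{equation}
Indeed, if $|z-\theta|>4r$, the objective at $z$ exceeds that at $\theta$ by at least $\frac23(|z-\theta|-2r)-\frac13|z-\theta|>0$.
\end{notation}

\begin{notation}
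We fix the following parameters, which we have not tried to optimise:
$$
s=\frac1{8\kappa^2},\quad A=16\sigma^2,\quad\gamma=10^{-5},\quad p=\Big\lceil\frac{8\kappa^2}{\gamma}\Big\rceil,\quad\omega^2=\frac{2A}{p},\quad N_0=2^{40}.
$$
Further, $\ell$ is the smallest power of two with $\ell^2\geq22\kappa^2/\gamma$, so that $\ell\leq C\kappa$.
\end{notation}

\begin{definition}[Step]\label{def:step}
The state is a point $x$ and a probability measure $\nu$. Measure $y$ at $x$, put
$$
\Lambda(v)=\log\int\exp\Big(\langle v,u-x\rangle-\frac{|u-x|^2}{16A}\Big)\nu(\mathrm du),
$$
and let $v$ minimise the smooth, strongly convex function $\Lambda(v)+\frac{s}{2A}|Av+y|^2$. The new state is
$$
x^+=x+\nabla\Lambda(v),\qquad
\nu^+(\mathrm du)=\exp\Big(\langle v,u-x\rangle-\frac{|u-x|^2}{16A}-\Lambda(v)\Big)\nu(\mathrm du).
$$
\end{definition}

\begin{definition}[Run]\label{def:run}
For even $N$, put $\varrho=\omega/\sqrt N$ and
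$$
\Pi(z)=\sum_{k\geq1}2^{-k}\,\pi\big(\cdot\mid B(z,2^k\varrho)\big).
$$
Start from $z_0=\med(\pi)$ and $\nu_0=\Pi(z_0)$. For $j=0,\dots,N-1$, perform the following block.

(1) Make $p$ steps from $(z_j,\nu_j)$. Let $\bar x_j$ be the average of the $p$ measurement points, and let $\nu_j'$ be the final measure.

(2) Round: $z_{j+1}=\med\big(\pi(\cdot\mid B(\bar x_j,|\bar x_j-z_j|/8))\big)$.

(3) Refresh: $\nu_{j+1}=(1-\frac1{2N})\nu_j'+\frac1{2N}\Pi(z_{j+1})$.

Let $\bar z$ be the average of the $z_j$ with $N/2<j\leq N$. The output of the run is $\med(\mu)$, where
$$
\mu(\mathrm du)\propto\exp(-\gamma^3|u-\bar z|^2/\varrho^2)\,\pi(\mathrm du).
$$
\end{definition}

\begin{definition}
The \emph{multiscale prior-information RM sequence} performs runs with $N=N_0,2N_0,4N_0,\dots$ blocks. Its estimate $\hat\theta_n$ is the output of the last completed run, or $\med(\pi)$ if there is none. It does not depend on $\eps$.
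\end{definition}

\subsection{Interpretation}
The optimality condition in Definition \ref{def:step} reads
\begin{equation}\label{eq:foc}
x^+=x-sy-sAv .
\end{equation}
By convex duality, this is equivalent to
$$
x^+=\operatorname{argmax}_z\Big(P(z)\cdot\mathcal N(z\mid x-sy,\,sAI)\Big),\qquad P(z)=\inf_{v}e^{\Lambda(v)-\langle v,z-x\rangle}.
$$
The step therefore has the form of Eq.\ \eqref{eq:lmg}. The density is replaced by the Chernoff bound of the current weights, which is log-concave and exists for every prior. The spread of the RM distribution is proportional to $\sigma$, in line with the empirical rule in \cite{LMG}.

The refreshment lets the sequence pay for the scales one at a time. Once the sequence is within $r$ of the root, it receives a copy of the prior conditioned on a ball of comparable radius. The next gain in accuracy then costs only a local ratio of masses. The rounding skips ranges of scales over which the prior mass hardly changes.

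\section{Convergence time for an arbitrary prior}\label{s3}
In this section, $f$ and $\theta$ are fixed. We do not assume that $\theta$ was drawn from $\pi$.

\begin{lemma}\label{lem:step}
Let $B=B(\theta,r)$ with $\nu(B)>0$, and let $e=|x-\theta|$. One step satisfies
$$
A\log\frac{\nu(B)}{\nu^+(B)}+4\kappa^2\big(|x^+-\theta|^2-e^2\big)\leq-\frac{e^2}2+11\kappa^2r^2+A\log\zeta,
$$
where $\zeta>0$ has conditional expectation at most one given the past.
\begin{proof}
Let $\delta=x^+-x=\nabla\Lambda(v)$, and let $\theta'\in B$ be the mean of $\nu(\cdot\mid B)$. By Eq.\ \eqref{eq:foc}, $Av=-f(x)-\xi-\delta/s$. Jensen's inequality under $\nu(\cdot\mid B)$ gives
$$
A\log\frac{\nu(B)}{\nu^+(B)}\leq\langle f(x)+\xi+\delta/s,\,\theta'-x\rangle+\frac{(e+r)^2}{16}+A\Lambda(v).
$$
By convexity of $\Lambda$,
$$
A\Lambda(v)\leq A\Lambda(-\xi/A)+\langle\delta,Av+\xi\rangle=A\Lambda(-\xi/A)-\langle\delta,f(x)\rangle-|\delta|^2/s .
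$$
Moreover, $4\kappa^2(|x^+-\theta|^2-e^2)=\langle\delta,x-\theta\rangle/s+|\delta|^2/(2s)$. Hence the left-hand side of the lemma is at most
\begin{equation}\label{eq:three}
\langle f(x),\theta'-x\rangle+\Big[\Big\langle\delta,\frac{\theta'-\theta}{s}-f(x)\Big\rangle-\frac{|\delta|^2}{2s}\Big]+\frac{(e+r)^2}{8}+A\log\zeta,
\end{equation}
where
$$
\zeta=\int\exp\Big(\frac{\langle\xi,\theta'-u\rangle}{A}-\frac{|u-x|^2+(e+r)^2}{16A}\Big)\nu(\mathrm du).
$$
The conditional expectation of $\zeta$ is at most one by Assumption \ref{a2}, since
$$
\frac{\sigma^2|\theta'-u|^2}{2A^2}=\frac{|\theta'-u|^2}{32A}\leq\frac{|u-x|^2+(e+r)^2}{16A}.
$$
The first term in \eqref{eq:three} is at most $-e^2+\kappa er\leq-\frac78e^2+2\kappa^2r^2$. The bracket is at most $\frac s2(r/s+\kappa e)^2\leq8\kappa^2r^2+e^2/8$. The third term is at most $(e^2+r^2)/4$. Adding these bounds proves the lemma.
\end{proof}
\end{lemma}

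\begin{notation}
Consider one run and let $e_j=|z_j-\theta|$. For $R>0$, let $b(R)=\lceil\omega^2/R^2\rceil$. Let $T(R)$ be the $b(R)$-th index $j\in\{0,\dots,N\}$ with $e_j\leq R$, or infinity if there is none. For $R\geq\varrho$ and $\lambda\geq0$, put
$$
g(R)=\log\frac{\pi(B(\theta,8R))}{\pi(B(\theta,R/\ell))},\qquad
q(R,\lambda)=\frac{\omega^2}{R^2}\Big(g(R)+\lambda+3\log\frac R\varrho+4\Big).
$$
\end{notation}

\begin{lemma}\label{lem:scale}
Let $R\geq\varrho$ and $q=q(R,\lambda)<\infty$. With probability at least $1-\exp(-\lambda)$, the following statements hold together.

(a) If $T(R)\leq t\leq N$, then $\sum_{T(R)<j\leq t}e_j^2\leq4\gamma R^2(t-T(R))+4R^2(1+q)$.

(b) $T(R/2)\leq T(R)+35(1+q)$, provided that the right-hand side is at most $N$.

(c) Suppose that $q\leq\gamma$, $j=T(R)<N$ and $e_j>R/2$. If $r\leq R/32$ and $\pi(B(\theta,r))\geq\frac23\pi(B(\theta,R))$, then $e_{j+1}\leq4r$.
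\begin{proof}
Let $B=B(\theta,R/\ell)$. When $\nu_j(B)>0$, put $G_j=\log(\nu_j'(B)/\nu_j(B))$. Sum Lemma \ref{lem:step} over block $j$, use convexity of the squared norm, and multiply by $2/p$. This gives
\begin{equation}\label{eq:block}
|\bar x_j-\theta|^2-\omega^2G_j\leq\gamma e_j^2+\gamma R^2+\omega^2\log\zeta_j,
\end{equation}
where $\zeta_j$ has conditional expectation at most one at the start of the block. The rounding yields $e_{j+1}\leq\frac98|\bar x_j-\theta|+\frac18e_j$, and hence $|\bar x_j-\theta|^2\geq e_{j+1}^2/3-e_j^2/96$. Inserting this into Eq.\ \eqref{eq:block} and summing, we obtain for $t'\leq t$ with $\nu_{t'}(B)>0$
\begin{equation}\label{eq:sum}
-\omega^2\sum_{t'\leq j<t}G_j\leq\frac{e_{t'}^2}{48}-\sum_{t'<j\leq t}\Big(\frac{e_j^2}4-\gamma R^2\Big)+\omega^2\log\prod_{t'\leq j<t}\zeta_j .
\end{equation}

Let $b=b(R)$, and let $t_1,\dots,t_b=T(R)$ be the first $b$ indices with $e_j\leq R$. With empty products equal to one,
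$$
W_t=\frac1b\sum_{i=1}^b\ \prod_{t_i\leq j<t}\zeta_j
$$
is a nonnegative supermartingale with $W_0=1$. By Ville's maximal inequality, $\max_tW_t\leq\exp(\lambda)$ with probability at least $1-\exp(-\lambda)$. We work on this event.

(a) Choose $k\geq1$ with $2R\leq2^k\varrho<4R$. If $e_j\leq R$, then $B\subset B(z_j,2^k\varrho)\subset B(\theta,8R)$. At each $t_i$, the set $B$ therefore receives fresh mass at least
$$
\alpha=\frac{\varrho}{8NR}\exp(-g(R)).
$$
Since $(1-\frac1{2N})^N\geq\frac12$, we have for $t_b\leq t\leq N$
$$
1\geq\nu_t(B)\geq\frac\alpha2\sum_{i=1}^b\exp\Big(\sum_{t_i\leq j<t}G_j\Big).
$$
The inequality between harmonic and arithmetic means turns this into
$$
\frac{\alpha b}2\leq\frac1b\sum_{i=1}^b\exp\Big(-\sum_{t_i\leq j<t}G_j\Big).
$$
Apply Eq.\ \eqref{eq:sum} with $t'=t_i$ to each term. For $t_i<j\leq t_b$, the summand $e_j^2/4-\gamma R^2$ is positive except at fewer than $b$ indices, where it is at least $-\gamma R^2$. As $1/48+\gamma b\leq b$, it follows that
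$$
\sum_{t_b<j\leq t}\Big(\frac{e_j^2}4-\gamma R^2\Big)\leq bR^2+\omega^2\Big(\lambda+\log\frac2{\alpha b}\Big).
$$
We have $bR^2\leq R^2+\omega^2$. Moreover, $b\geq\omega^2/R^2=N\varrho^2/R^2$ implies
\begin{equation}\label{eq:alpha}
\log\frac{2}{\alpha b}\leq g(R)+3\log\frac R\varrho+\log16 .
\end{equation}
The last sum is thus at most $R^2(1+q)$, which is (a).

(b) Take $t=T(R)+\lceil34(1+q)\rceil$. By (a), at most $16\gamma(t-T(R))+16(1+q)$ indices in $(T(R),t]$ have $e_j>R/2$. At least $1+q\geq1+4\omega^2/R^2\geq b(R/2)$ indices remain.

(c) Here $b=1$, so that $\zeta_j=W_{j+1}\leq\exp(\lambda)$ and $G_j\leq\log(1/\alpha)$. Eqs.\ \eqref{eq:block} and \eqref{eq:alpha} give $|\bar x_j-\theta|^2\leq(2\gamma+q)R^2\leq(R/100)^2$. The radius $|\bar x_j-z_j|/8$ then lies between $0.06R$ and $0.13R$. The ball used for the rounding contains $B(\theta,R/32)$ and is contained in $B(\theta,R)$. The claim follows from Eq.\ \eqref{eq:med}.
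\end{proof}
\end{lemma}

\begin{lemma}\label{lem:run}
If $N\geq N_0\max\{1,\Gamma_\pi(\theta,\eps)\}$, then for every $R\geq\ell\eps$,
$$
\Prob(|\bar z-\theta|>R)\leq C\exp\Big(-\frac{\gamma^2R^2}{4\varrho^2}\Big).
$$
\begin{proof}
Write $S$, $D$ and $\Gamma$ for the values at $(\theta,\eps)$. Let $R_0\in\cR(\ell\eps)$ satisfy $R/2<R_0\leq R$, and put $w=R_0/\varrho$. By enlarging $C$, we may assume that $w$ exceeds a large absolute constant. For $l\geq0$, let
$$
R_l=2^lR_0,\qquad\lambda_l=\gamma^2w^2+l,\qquad q_l=q(R_l,\lambda_l).
$$
With probability at least $1-2\exp(-\gamma^2w^2)$, Lemma \ref{lem:scale} holds at all these levels. We show that $|\bar z-\theta|\leq R_0$ on this event.

The quantity $g(R_l)$ is the sum of $h(r)$ over the $r\in\cR(\eps)$ with $R_l/\ell\leq r\leq4R_l$. Hence $\omega^2\sum_lg(R_l)/R_l^2\leq22\omega^2S/\sigma^2\leq S$. Since $\omega^2/R_l^2=4^{-l}N/w^2$ and $w$ is large,
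$$
Q:=\sum_{l\geq0}q_l\leq S+N\sum_{l\geq0}4^{-l}\Big(\gamma^2+\frac{4+4l+3\log w}{w^2}\Big)\leq S+2\gamma^2N .
$$

Put $H_l=\sum_{0\leq i<l}\min\{1,h(R_i)\}$. We \emph{mark} level $l$ if $l=0$, if $q_l>\gamma$, or if $\lfloor3H_l\rfloor\neq\lfloor3H_{l-1}\rfloor$. At most $1+Q/\gamma+3D$ levels are marked. Unmarked levels have $b(R_l)=1$.

Let $l_1$ be marked and $l_1+1,\dots,l_2$ be unmarked. Then $H_{l_2}-H_{l_1}<1/3$, so that $\pi(B(\theta,R_{l_1}))\geq\frac23\pi(B(\theta,R_{l_2}))$. We claim that
\begin{equation}\label{eq:stretch}
T(R_{l_1})\leq T(R_{l_2})+142,
\end{equation}
provided that the right-hand side is at most $N$. If $l_2\leq l_1+4$, apply part (b) of Lemma \ref{lem:scale} at most four times. Otherwise, let $j=T(R_{l_2})$. Either $e_j\leq R_{l_1+4}$, or $R_l/2<e_j\leq R_l$ for some $l\in[l_1+5,l_2]$. In the second case $j=T(R_l)$, and part (c) with $r=R_{l_1}$ gives $e_{j+1}\leq R_{l_1+2}$. In both cases $T(R_{l_1+4})\leq j+1$, and four applications of part (b) prove Eq.\ \eqref{eq:stretch}.

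For all large $l$, level $l$ is unmarked and $T(R_l)=0$. We descend from such a level, using Eq.\ \eqref{eq:stretch} down to each marked level and part (b) to leave it. This gives
$$
T(R_0)\leq200(1+Q/\gamma+3D)\leq200(1+\Gamma/\gamma)+400\gamma N\leq N/2 .
$$
The same estimate shows that all the provisos are met and that $1+q_0\leq N/400$. Part (a) now yields
$$
|\bar z-\theta|^2\leq\frac2N\sum_{N/2<j\leq N}e_j^2\leq8\gamma R_0^2+\frac{8(1+q_0)}NR_0^2\leq R_0^2 .
$$
\end{proof}
\end{lemma}

The next lemma makes the error probability proportional to the local ratios of prior masses. This removes an additive term $\sigma^2/\eps^2$ from the final bound.

\begin{lemma}\label{lem:round}
If $N\geq N_0\max\{1,\Gamma_\pi(\theta,\eps)\}$, then the output of the run satisfies
$$
\Prob\big(|\med(\mu)-\theta|>32\ell\eps\big)\leq C\sum_{r\in\cR(\eps)}h(r)\exp\Big(-\frac{c\,pN\,r^2}{\sigma^2}\Big).
$$
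\begin{proof}
Let $\eta=\ell\eps$ and $\beta=\gamma^3/\varrho^2=\gamma^3pN/(32\sigma^2)$. We have $|u-\bar z|^2\geq|u-\theta|^2/2-|\bar z-\theta|^2$ for all $u$, and $|u-\bar z|^2\leq2|\bar z-\theta|^2+2\eta^2$ on $B(\theta,\eta)$. The annulus $r<|u-\theta|\leq2r$ has prior mass at most $h(r)\pi(B(\theta,2r))$. Therefore,
$$
\mu\big(B(\theta,8\eta)^{\mathrm c}\big)\leq\exp\big(3\beta|\bar z-\theta|^2+2\beta\eta^2\big)\sum_{r\in\cR(8\eta)}h(r)\,\frac{\pi(B(\theta,2r))}{\pi(B(\theta,\eta))}\exp(-\beta r^2/2).
$$
The logarithm of the ratio of masses is at most $r^2S_\pi(\theta,\eps)/\sigma^2\leq r^2N/(N_0\sigma^2)\leq\beta r^2/8$. Integrating the tail bound of Lemma \ref{lem:run} gives $\E\exp(3\beta|\bar z-\theta|^2)\leq C\exp(3\beta\eta^2)$. Since $5\eta^2\leq r^2/8$ in the sum,
$$
\E\,\mu\big(B(\theta,8\eta)^{\mathrm c}\big)\leq C\sum_{r\in\cR(8\eta)}h(r)\exp(-\beta r^2/4).
$$
Markov's inequality and Eq.\ \eqref{eq:med} complete the proof.
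\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every prior $\pi$, every function $f$ with root $\theta$, and every $\eps>0$, the multiscale prior-information RM sequence satisfies
$$
\E\,\tau_{32\ell\eps}\leq C\kappa^2\,\Gamma_\pi(\theta,\eps).
$$
\begin{proof}
Assume $\Gamma=\Gamma_\pi(\theta,\eps)<\infty$, and call a point bad if it is farther than $32\ell\eps$ from $\theta$. The output of the run with $N$ blocks is replaced before measurement $4pN$. Hence
$$
\tau_{32\ell\eps}\leq pN_0\,\ind\{\med(\pi)\text{ is bad}\}+\sum_N4pN\,\ind\{\text{the output of run }N\text{ is bad}\}.
$$
If $\med(\pi)$ is bad, then $\pi(B(\theta,\eps))<2/3$ by Eq.\ \eqref{eq:med}, and thus $\Gamma\geq\log(3/2)$. The first term is therefore at most $Cp\Gamma$. The runs with $N<N_0\Gamma$ contribute at most $8pN_0\Gamma$. Lemma \ref{lem:round} applies to all other runs. Since the sum of $pN\exp(-cpNr^2/\sigma^2)$ over powers of two $N$ is at most $C\sigma^2/r^2$, their expected contribution is at most $CS_\pi(\theta,\eps)$. Finally, $p\leq C\kappa^2$.
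\end{proof}
\end{theorem}

\begin{remark}
Since $\Gamma_\pi(\theta,\eps)\leq(1+\sigma^2/\eps^2)\log(1/\pi(B(\theta,\eps)))$, the estimates converge a.s.\ to every root in the support of the prior. The prior need not have a density or any moments.
\end{remark}

\section{A matching lower bound for an arbitrary prior}\label{s4}
We construct a function that shows only a coarse copy of its root to a distant observer. In this section, the noise is Gaussian.

\begin{definition}\label{def:chain}
Fix $\eps>0$ and $K\geq1$, and let $r_k=4^{k+1}\eps$. Let $Z=(Z_0,\dots,Z_K)$ be the Markov chain with
$$
Z_0=\theta\sim\pi,\qquad Z_k\sim\pi\big(\cdot\mid B(Z_{k-1},r_k)\big).
$$
All $Z_k$ lie in the support of $\pi$ a.s., and $|Z_k-\theta|\leq\frac43r_k$. Below, $k$ ranges over $1,\dots,K$.
\end{definition}

\begin{lemma}\label{lem:kraft}
If $X$ is a random point that is conditionally independent of $\theta$ given $Z_k$, then for every $\eta>0$,
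$$
\E\Big[\ind\{|X-\theta|\leq\eta\}\,\frac{\pi(B(\theta,r_k/2))}{\pi(B(\theta,2\eta))}\Big]\leq1 .
$$
\begin{proof}
As $|Z_{k-1}-\theta|\leq r_k/3$, we have $B(\theta,r_k/2)\subset B(Z_{k-1},r_k)$. The law of $(\theta,Z_k)$ therefore has density at most $1/\pi(B(\theta,r_k/2))$ with respect to $\pi\otimes\pi$. It remains to note that, for every $x$,
\begin{equation}\label{eq:ball}
\int_{B(x,\eta)}\frac{\pi(\mathrm d\theta)}{\pi(B(\theta,2\eta))}\leq1,
\end{equation}
because $B(x,\eta)\subset B(\theta,2\eta)$ on the domain of integration.
\end{proof}
\end{lemma}

\begin{notation}\label{not:pot}
Let $f$ be determined by $Z$, with $|f(x)|\leq2|x-\theta|$, and fix a procedure. An estimate \emph{misses} a point if it is farther than $\eps$ from it. Let $\mathcal G_{k,n}$ be generated by $Z_k,\dots,Z_K$, the seed, and $y_1,\dots,y_n$. Let $\nu_{k,n}$ be the conditional law of $\theta$ given $\mathcal G_{k,n}$, and put
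$$
\Phi_{k,n}=\E\log\frac1{\nu_{k,n}(B(\theta,2\eps))}.
$$
For given $k$ and $n$, the pair $(\theta',f')$ is a conditionally independent copy of $(\theta,f)$ given $\mathcal G_{k,n}$.
\end{notation}

\begin{lemma}\label{lem:pot}
The quantities $\Phi_{k,n}$ are finite and have the following properties.

(a) If $\Prob(\hat\theta_n\text{ misses }\theta)\to0$, then $\Phi_{k,n}\to0$ as $n\to\infty$.

(b) $\displaystyle\sum_{r\in\cR(4\eps),\,r\leq4^K\eps}\frac{\E h(r)}{r^2}\leq64\sum_k\frac{\Phi_{k,0}}{r_k^2}$.

(c) $\displaystyle\Phi_{k,n}-\Phi_{k,n+1}\leq\frac1{2\sigma^2}\E\Big[|f(x_{n+1})-f'(x_{n+1})|^2\,\ind\{|\theta-\theta'|>2\eps\}\Big]$.
\begin{proof}
(a) The measure $\nu_{k,n}$ is carried by $B(Z_k,\frac43r_k)$. Partition this ball into $J$ sets of diameter at most $2\eps$, with $J$ independent of $n$. Then $\Prob(\nu_{k,n}(B(\theta,2\eps))\leq t)\leq Jt$ for all $t>0$. The logarithms in $\Phi_{k,n}$ are thus uniformly integrable. They tend to zero in probability, because
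\begin{equation}\label{eq:replica}
\E\big[1-\nu_{k,n}(B(\theta,2\eps))\big]=\Prob(|\theta-\theta'|>2\eps)\leq2\,\Prob(\hat\theta_n\text{ misses }\theta).
\end{equation}

(b) By the Markov property, $\nu_{k,0}$ depends only on $Z_k$. Apply Lemma \ref{lem:kraft} with $X$ drawn from $\nu_{k,0}$ and $\eta=2\eps$. This gives
$$
\E\Big[\nu_{k,0}(B(\theta,2\eps))\,\frac{\pi(B(\theta,r_k/2))}{\pi(B(\theta,4\eps))}\Big]\leq1 .
$$
By Jensen's inequality, $\Phi_{k,0}$ is at least the sum of $\E h(r)$ over the $r\in\cR(4\eps)$ with $r\leq r_k/4$. Every radius in the claimed sum equals $r_k/4$ or $r_k/8$ for some $k$.

(c) Condition on $\mathcal G_{k,n}$. Let $\nu$ be the conditional law of $Z$, and let $\varphi_z$ be the Gaussian density of $y_{n+1}$ when $Z=z$. For a fixed $z$, let $U$ be the set of $z'$ with $|z_0'-z_0|\leq2\eps$, and let $w=\nu(U^{\mathrm c})$, which is less than one a.s. Denote by $\varphi_U$ and $\varphi_{U^{\mathrm c}}$ the mixtures of the densities under $\nu(\cdot\mid U)$ and $\nu(\cdot\mid U^{\mathrm c})$. By Bayes' theorem and concavity of the logarithm, the new measurement increases $\log\nu(U)$ by
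$$
-\log\Big(1-w+w\frac{\varphi_{U^{\mathrm c}}}{\varphi_U}\Big)\leq w\log\frac{\varphi_U}{\varphi_{U^{\mathrm c}}} .
$$
The expectation of the right-hand side under $\varphi_z$ is
$$
w\KL(\varphi_z\|\varphi_{U^{\mathrm c}})-w\KL(\varphi_z\|\varphi_U)\leq\int_{U^{\mathrm c}}\KL(\varphi_z\|\varphi_{z'})\,\nu(\mathrm dz'),
$$
by nonnegativity and convexity of the Kullback--Leibler divergence. Insert the divergence between two Gaussians and average over $z$ and $\mathcal G_{k,n}$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:f}
Let $\kappa>1$ and $L=C/\min\{1,\kappa-1\}$ with $C\geq4$ large enough. There is a smooth gradient field $f$, determined by $Z$, with $f(\theta)=0$ and $I\preceq\nabla f\preceq\min\{2,\kappa\}I$, whose restriction to the complement of $B(Z_k,2Lr_k)$ depends only on $Z_k,\dots,Z_K$, for every $k$.
\begin{proof}
Fix a smooth function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Put
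$$
F(x)=\frac12|x-Z_K|^2+\sum_{k=1}^K\chi\Big(\frac{|x-Z_k|}{Lr_k}\Big)\langle Z_k-Z_{k-1},\,x-Z_k\rangle .
$$
All cutoffs equal one near $\theta$, so $\nabla F(\theta)=0$ by telescoping. Since $|Z_k-Z_{k-1}|\leq r_k$, the Hessian of the $k$-th summand has operator norm at most $C'/L$, with $C'$ depending only on $\chi$. It vanishes unless $Lr_k\leq|x-Z_k|\leq2Lr_k$, which implies
$$
(L-\tfrac43)r_k\leq|x-\theta|\leq(2L+\tfrac43)r_k .
$$
These annuli are disjoint for $L\geq4$. Hence $\|\nabla^2F-I\|\leq C'/L$, and $f=\nabla F/(1-C'/L)$ satisfies the derivative bounds. For $j\leq k$, the ball $B(Z_j,2Lr_j)$ is contained in $B(Z_k,2Lr_k)$. The first $k$ summands therefore vanish outside the latter ball, and the others involve only $Z_k,\dots,Z_K$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $\kappa>1$ and $c_\kappa=c\min\{1,\kappa-1\}^2$. For every prior $\pi$ and every $\eps>0$,
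$$
\cT_\pi(\eps)\geq c_\kappa\,\bar\Gamma_\pi(4\eps).
$$
The bound already holds for Gaussian noise and gradients of smooth strongly convex functions.
\begin{proof}
Take $f$ from Lemma \ref{lem:f} and any procedure. Let $\mathsf M\leq\tau_\eps$ be the number of $n\geq0$ for which $\hat\theta_n$ misses $\theta$. We may assume $\E\mathsf M<\infty$. We bound the two parts of $\bar\Gamma_\pi$ in turn.

\emph{The part $\bar S_\pi$.} Let $\psi_k(t)=t^2\,\ind\{t\leq4Lr_k\}$. A geometric series gives
\begin{equation}\label{eq:psi}
\sum_k\psi_k(t)/r_k^2\leq18L^2\qquad\text{for all }t\geq0 .
\end{equation}
Fix $k$ and $n$, and write $x=x_{n+1}$. The integrand in Lemma \ref{lem:pot}(c) vanishes unless $x\in B(Z_k,2Lr_k)$. In that case, both $\theta$ and $\theta'$ are within $3Lr_k$ of $x$. By symmetry, at the cost of a factor two, we may restrict to $|x-\theta'|\leq|x-\theta|$. Then $|f(x)-f'(x)|^2\leq16|x-\theta|^2$.

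If $|\theta-\theta'|>2\eps$ and $\hat\theta_n$ does not miss $\theta$, then it misses $\theta'$, and $|x-\theta|\leq|x-\hat\theta_n|+\eps\leq4Lr_k$. The triples $(x,\hat\theta_n,\theta)$ and $(x,\hat\theta_n,\theta')$ have the same law. Therefore,
$$
\Phi_{k,n}-\Phi_{k,n+1}\leq\frac{16}{\sigma^2}\,\E\Big[\ind\{\hat\theta_n\text{ misses }\theta\}\big(\psi_k(|x-\theta|)+\psi_k(|x-\hat\theta_n|+\eps)\big)\Big].
$$
By Eq.\ \eqref{eq:psi}, the progress of one measurement over all scales together is bounded:
$$
\sigma^2\sum_k\frac{\Phi_{k,n}-\Phi_{k,n+1}}{r_k^2}\leq CL^2\,\Prob(\hat\theta_n\text{ misses }\theta).
$$
Summing over $n$ and using Lemma \ref{lem:pot}(a) and (b), we obtain
\begin{equation}\label{eq:lowS}
\sum_{r\in\cR(4\eps),\,r\leq4^K\eps}\frac{\sigma^2\,\E h(r)}{r^2}\leq CL^2\,\E\mathsf M .
\end{equation}

\emph{The part $\bar D_\pi$.} Let $X_k$ be the first point of the list $\hat\theta_0,x_1,\hat\theta_1,x_2,\dots$ that lies in $B(Z_k,2Lr_k)$. It exists a.s.\ because $\mathsf M<\infty$. All earlier measurements are made outside this ball, so $X_k$ is a function of $Z_k,\dots,Z_K$, the noise and the seed. It is thus conditionally independent of $\theta$ given $Z_k$.

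Let $U_k$ be the event $|X_k-\theta|>r_k/16$, and let $g_k=h(r_k/8)+h(r_k/4)$. Lemma \ref{lem:kraft} with $\eta=r_k/16$ states that $\E[\ind_{U_k^{\mathrm c}}\exp(g_k)]\leq1$. As $\exp(g)\geq1+g$, we get $\E[\ind_{U_k^{\mathrm c}}g_k]\leq\Prob(U_k)$, and hence
$$
\E\min\{1,g_k\}\leq2\,\Prob(U_k).
$$
On $U_k$, the point $X_k$ is either an estimate that misses $\theta$ or a measurement point that directly follows such an estimate. Moreover, $r_k/16<|X_k-\theta|\leq3Lr_k$, so one point of the list can serve for at most $1+\log_4(48L)$ values of $k$. Therefore $\sum_k\ind_{U_k}\leq2(1+\log_4(48L))\,\mathsf M$, and
\begin{equation}\label{eq:lowD}
\sum_{r\in\cR(4\eps),\,r\leq4^K\eps}\E\min\{1,h(r)\}\leq CL\,\E\mathsf M .
\end{equation}
Add Eqs.\ \eqref{eq:lowS} and \eqref{eq:lowD} and take the supremum over $K$.
\end{proof}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together prove Eq.\ \eqref{eq:main}.

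\section{The price of having no regression model}\label{s5}

\begin{definition}
Let $\cT^{\mathrm{lin}}_\pi(\eps)$ be the infimum of $\E\tau_\eps$ over all procedures when $\theta\sim\pi$, the noise is Gaussian, and $f(x)=x-\theta$. Clearly, $\cT_\pi^{\mathrm{lin}}(\eps)\leq\cT_\pi(\eps)$.
\end{definition}

\begin{theorem}\label{thm:price}
For every prior on $\Rd$ and every $\eps>0$,
$$
\bar S_\pi(4\eps)\leq C\log(2d)\,\cT^{\mathrm{lin}}_\pi(\eps).
$$
In particular, if the support of $\pi$ has diameter at most $\sigma$, then
$$
\cT_\pi(128\ell\eps)\leq C\kappa^2\log(2d)\,\cT_\pi^{\mathrm{lin}}(\eps).
$$
For a general prior, the same bound holds with the additional term $C\kappa^2\bar D_\pi(4\eps)$, which does not depend on $\sigma$.
\begin{proof}
If the diameter is at most $\sigma$, then $h(r)=0$ for $r\geq\sigma$, and thus $\bar D_\pi\leq\bar S_\pi$. By Theorem \ref{thm:upper}, it suffices to prove the first inequality.

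Assume $\cT_\pi^{\mathrm{lin}}(\eps)<\infty$, fix $K$, and use the chain of Definition \ref{def:chain} with $f(x)=x-\theta$. The data are equivalent to the independent $\mathcal N(\theta,\sigma^2I)$ variables $x_i-y_i$. Let $\bar w_n$ be the average of the first $n$ of them. Replacing $\sigma^2$ by $J\sigma^2$, for an integer $J$, multiplies the partial sums of $\bar S_\pi$ by $J$. It multiplies $\cT^{\mathrm{lin}}_\pi$ by at most $J$, since one can average groups of $J$ observations. We may therefore assume $\sigma^2\geq18r_K^2$.

Let $\phi_n(\bar w_n)$ be an estimate that maximises the posterior mass of the $\eps$-ball around it, and let $P_n$ be the probability that it misses $\theta$. No estimate from $n$ measurements has a smaller probability of a miss, so $\sum_nP_n\leq\cT_\pi^{\mathrm{lin}}(\eps)$. In particular, $\Phi_{k,n}\to0$.

We first discard the early measurements at each scale. We have $|\theta-\theta'|\leq3r_k$. By Eq.\ \eqref{eq:replica} and $1-t\leq-\log t$, also $\Prob(|\theta-\theta'|>2\eps)\leq\Phi_{k,n}$. Lemma \ref{lem:pot}(c) gives
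$$
\Phi_{k,n+1}\geq\Big(1-\frac{9r_k^2}{2\sigma^2}\Big)\Phi_{k,n}.
$$
With $n_k=\lfloor\sigma^2/(9r_k^2)\rfloor\geq2$, it follows that $\Phi_{k,n_k}\geq\Phi_{k,0}/2$. Applying Lemma \ref{lem:pot}(c) again,
\begin{equation}\label{eq:lin}
\sigma^2\sum_k\frac{\Phi_{k,0}}{r_k^2}\leq\sum_{n\geq2}\ \sum_{k:\,n_k\leq n}\frac1{r_k^2}\,\E\big[|\theta-\theta'|^2\,\ind\{|\theta-\theta'|>2\eps\}\big].
\end{equation}
Every $k$ in the inner sum satisfies $r_k^2\geq\sigma^2/(18n)$.

Fix $n\geq2$ and let $n'=\lfloor n/2\rfloor$. Consider the two estimates $a_1=\phi_n(\bar w_n)$ and $a_2=\phi_{n'}(\bar w_n)$, and put $V=n|\bar w_n-\theta|^2/\sigma^2$. Let $\psi_k$ be as in Eq.\ \eqref{eq:psi} with $L=1$. If $|\theta-\theta'|>2\eps$, then, after possibly exchanging $\theta$ and $\theta'$, one of the following cases occurs.

(1) $a_1$ does not miss $\theta'$. Then $a_1$ misses $\theta$, and $|\theta-\theta'|^2\leq4\psi_k(|\theta-a_1|)$.

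(2) $a_1$ misses both points, and $a_2$ does not miss $\theta'$. Then $|\theta-\theta'|^2\leq4\psi_k(|\theta-a_2|)$.

(3) Both estimates miss both points, and $|\bar w_n-\theta'|\leq|\bar w_n-\theta|$. Then $|\theta-\theta'|^2\leq\min\{9r_k^2,\,4V\sigma^2/n\}$.

None of these bounds involves $\theta'$, so we can sum them over $k$ under one expectation. By Eq.\ \eqref{eq:psi} and $r_k^2\geq\sigma^2/(18n)$, the inner sum in Eq.\ \eqref{eq:lin} is at most
$$
CP_n+C\,\E\big[\log(2+V)\,\ind\{a_1\text{ and }a_2\text{ miss }\theta\}\big].
$$
The event $V\leq8d$ contributes at most $\log(2+8d)P_n$ to this expectation. Given $\theta$, the density of $\bar w_n$ divided by that of $\bar w_{n'}$ is at most $3^{d/2}\exp(-V/4)$, because $n/3\leq n'\leq n/2$. For $V>8d$, the product of this ratio and $\log(2+V)$ is at most $C$. The event $V>8d$ therefore contributes at most $C\,\Prob(\phi_{n'}(\bar w_{n'})\text{ misses }\theta)=CP_{n'}$.

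Summing over $n$ bounds Eq.\ \eqref{eq:lin} by $C\log(2d)\sum_nP_n$. Use Lemma \ref{lem:pot}(b) and let $K\to\infty$.
\end{proof}
\end{theorem}

The logarithm is attained by a prior built like a superposition code \cite{Cover}.

\begin{theorem}\label{thm:sharp}
For every $d\geq64$, there are $a>0$ and a prior on a finite subset of $\Rd$ of diameter at most $\sigma$ such that, for all $\kappa>1$ and all $\eps,\eps'\in(0,a/2]$,
$$
\cT_\pi(\eps)\geq c\,c_\kappa\log(2d)\,\cT^{\mathrm{lin}}_\pi(\eps').
$$
\begin{proof}
Let $K$ be the largest integer with $\sum_{k=1}^K64^k\leq d$, so that $K\geq c\log(2d)$, and let $a=8^{-K-1}\sigma$. There is a set $\mathcal C_k\subset\{-a,a\}^{64^k}$ with $\log|\mathcal C_k|\geq64^k/8$ whose elements differ pairwise in at least a quarter of the coordinates. This is the Gilbert--Varshamov bound, which follows from greedy selection and Hoeffding's inequality. Let $\pi$ be uniform on $\mathcal C_1\times\dots\times\mathcal C_K$, padded with zeros.

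Points of the support that differ in block $k$ are at least $a8^k$ apart. Points that agree in all blocks $j\geq k$ are at most $a8^k/3$ apart. For $k=1,\dots,K+1$, choose $\rho_k\in\cR(4\eps)$ in the interval $[a8^k/3,a8^k)$. Then $\pi(B(\theta,\rho_k))=\prod_{j\geq k}|\mathcal C_j|^{-1}$. The values $h(r)$ with $\rho_k\leq r<\rho_{k+1}$ thus add up to $\log|\mathcal C_k|$, and
$$
\bar S_\pi(4\eps)\geq\sum_{k=1}^K\frac{\sigma^2\,64^k/8}{a^2\,64^{k+1}}=\frac{K\sigma^2}{512a^2}.
$$

In the linear model, let $n_0=\lceil16\sigma^2/a^2\rceil$. At the times $n=jn_0$, $j\geq1$, replace each block of $\bar w_n$ by its nearest element of $\mathcal C_k$, and keep this estimate until the next such time. It differs from $\theta$ with probability at most
$$
\sum_k2^{64^k}\exp\Big(-\frac{na^264^k}{8\sigma^2}\Big)\leq\sum_k\exp(-j\,64^k)\leq\exp(-j).
$$
Hence $\cT_\pi^{\mathrm{lin}}(\eps')\leq Cn_0\leq C\sigma^2/a^2$. Theorem \ref{thm:lower} completes the proof.
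\end{proof}
\end{theorem}

\begin{remark}
Each of the $K$ scales of this prior costs about $\sigma^2/a^2$ measurements. With the model, the same measurements resolve all scales at once. Without it, the costs add up, even if the slope is known to within one per cent.
\end{remark}

\section{Wrong priors and set-valued prior information}\label{s6}
\subsection{Wrong priors}

\begin{theorem}\label{thm:wrong}
Let the sequence use a prior $\pi$ whose support has diameter $\Delta<\infty$, while the root is drawn from $\pi^*$. Then
$$
\E\,\tau_{64\ell\eps}\leq C\kappa^2\Big(\bar S_{\pi^*}(\eps)+\frac{\sigma^2}{\eps^2}\KL(\pi^*\|\pi)+\Big\lceil\log_2\max\Big\{1,\frac\Delta\sigma\Big\}\Big\rceil\Big).
$$
\begin{proof}
We may assume that the divergence is finite, so that $\theta$ lies in the support of $\pi$. Then $D_\pi$ is at most $S_\pi$ plus the number of dyadic radii in $[\sigma,\Delta)$, which is bounded by the last term. By Theorem \ref{thm:upper}, it remains to bound the $\pi^*$-average of $S_\pi(\theta,2\eps)$. For $r\in\cR(2\eps)$,
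$$
h_\pi(\theta,r)\leq\log\frac{\pi(B(\theta,2r))}{\pi^*(B(\theta,4r))}+\log\frac{\pi^*(B(\theta,4r))}{\pi^*(B(\theta,\eps))}+\log\frac{\pi^*(B(\theta,\eps))}{\pi(B(\theta,2\eps))}.
$$
By Fubini's theorem and Eq.\ \eqref{eq:ball}, the first ratio has $\pi^*$-average at most one, and the third has $\pi$-average at most one. Under $\pi^*$, the first logarithm thus has mean at most zero by Jensen's inequality. The third has mean at most $\KL(\pi^*\|\pi)$ by the Donsker--Varadhan inequality. The second is the sum of $h_{\pi^*}(\theta,r')$ over $r'\in\cR(\eps)$ with $r'\leq2r$. Multiplying by $\sigma^2/r^2$ and summing gives the bound $6\bar S_{\pi^*}(\eps)+\sigma^2\KL(\pi^*\|\pi)/\eps^2$.
\end{proof}
\end{theorem}

\subsection{Set-valued prior information}
Suppose that we only know that the root lies in a nonempty bounded set $\Theta\subset\Rd$, which need not be convex. Let $n_\Theta(\eps)$ be the smallest $n$ for which some procedure achieves $\Prob(|\hat\theta_n-\theta|\leq\eps)\geq3/4$ for all functions with root in $\Theta$ and all noise sequences. In analogy with majorising measures \cite{Talagrand}, put
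$$
\Gamma_\Theta(\eps)=\inf_\pi\,\sup_{\theta\in\Theta}\Gamma_\pi(\theta,\eps).
$$

\begin{theorem}\label{thm:minimax}
For every $\kappa>1$ and $\eps>0$,
$$
c\,c_\kappa\,\Gamma_\Theta(32\eps)\leq n_\Theta(\eps)\leq C\kappa^2\,\Gamma_\Theta\big(\eps/(32\ell)\big).
$$
\begin{proof}
The upper bound follows from Theorem \ref{thm:upper} and $\Prob(\tau_\eps>n)\leq\E\tau_\eps/(n+1)$.

For the lower bound, let $n=n_\Theta(\eps)$. Under Gaussian noise, repeat the corresponding procedure independently and report the geometric median of the outputs obtained so far. By Hoeffding's inequality and Eq.\ \eqref{eq:med}, the error after $j$ repetitions exceeds $4\eps$ with probability at most $\exp(-j/72)$. Thus $\E\tau_{4\eps}\leq Cn$. (If $n=0$, report the median of the law of the output.) Theorem \ref{thm:lower} gives $\bar\Gamma_\pi(16\eps)\leq Cn/c_\kappa$ for every prior on a finite subset of $\Theta$.

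Let $\Theta_0\subset\Theta$ be a finite $16\eps$-net. Let $\mathcal P$ be the compact convex set of priors on $\Theta_0$ with all weights at least $1/(2|\Theta_0|)$. The map $(\pi,\mu)\mapsto\int\Gamma_\pi(\theta,16\eps)\,\mu(\mathrm d\theta)$ is continuous on $\mathcal P^2$ and linear in $\mu$. By Kakutani's fixed-point theorem, there is a $\pi\in\mathcal P$ for which $\mu=\pi$ is a maximiser. For each $\theta_0\in\Theta_0$, the set $\mathcal P$ contains a measure with weight at least $1/2$ at $\theta_0$. Hence $\Gamma_\pi(\theta_0,16\eps)\leq2\bar\Gamma_\pi(16\eps)$.

Finally, let $\theta\in\Theta$ and choose $\theta_0\in\Theta_0$ within $16\eps$ of it. For $r\geq32\eps$,
$$
h_\pi(\theta,r)\leq h_\pi(\theta_0,r/2)+h_\pi(\theta_0,r)+h_\pi(\theta_0,2r).
$$
Therefore $\Gamma_\pi(\theta,32\eps)\leq6\,\Gamma_\pi(\theta_0,16\eps)\leq Cn/c_\kappa$.
\end{proof}
\end{theorem}

\section{Examples}\label{s7}
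The quantity $h_\pi(\theta,r)/\log2$ is the local dimension of the prior at scale $r$. It takes the place of $d$ in the classical count $d\sigma^2/\eps^2$.

(1) Smooth priors: If $\pi$ has a positive continuous density, then $h_\pi(\theta,r)\to d\log2$ as $r\to0$. By Theorem \ref{thm:lower} and Fatou's lemma, every procedure needs at least on the order of $d\sigma^2/\eps^2$ measurements as $\eps\to0$. A gain by more than a constant factor is thus confined to the early phase. This agrees with the fading advantage observed in \cite{LMG}.

(2) Low-dimensional priors: Suppose that $\pi(B(\theta,r))$ is comparable to $(r/\Delta)^{d_0}$ for $r\leq\Delta$, on a support of diameter $\Delta$, with $d_0\geq1$. Summation by parts shows that $\Gamma_\pi(\theta,\eps)$ is of order $d_0\sigma^2/\eps^2+\log(\Delta/\eps)$ for $\eps\ll\Delta$. The ambient dimension disappears, whether the support is a manifold or a fractal.

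(3) Finitely many candidates: For $J\geq2$ equally likely points at mutual distance $\Delta$, only one scale contributes. Then $\Gamma_\pi(\theta,\eps)$ is of order $1+\sigma^2\log J/\Delta^2$ for every $\eps<\Delta$, and the gain over the standard RM sequence is unbounded as $\eps\to0$.

\section{Conclusion}\label{s8}
We determined, up to constants, the number of measurements that stochastic root finding needs under an arbitrary prior and without a regression model. It is a sum over scales of the local dimension of the prior, weighted by the noise at each scale. A sequence of the form proposed in \cite{LMG} attains it, once the prior enters through its Chernoff bound, is refreshed at all scales, and is used for rounding. Under large noise, the absence of a model costs at most a factor of order $\log(2d)$, and this order is sharp.

The results concern the number of measurements. The absolute constants in our construction are far too large for direct use, and we have not bounded the computation, which requires integration against the prior. The optimal dependence on $\kappa$, adaptation to unknown slope and noise level, and binary responses remain open.

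\end{document}
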